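# Capacity regions of random expanding quantum broadcast networks to within a constant per node

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quantum broadcast channels built from an acyclic network of Haar-random isometries, drawn once and known to all parties. The network is assumed to be expanding, as it is when every node emits at least twice as many qubits as it absorbs. With high probability in large dimensions, its capacity regions for quantum and classical data, with any number of receivers and any entanglement budget, agree with explicit polytopes up to a gap independent of the dimensions. For two receivers the gap is 47 bits per node. The inner bound is the single-letter father protocol of Dupuis, Hayden and Li. The outer bound is an exponential strong converse that allows multipartite entanglement and common messages. Without entanglement the polytope is a box, so that all receivers approach their single-user capacities simultaneously. With free entanglement and a single node, time-sharing is optimal up to a constant. If the isometries are redrawn at each use and revealed only to the receivers, the expansion condition can be dropped.

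## I. Introduction

A broadcast channel takes one input and delivers an output to each of several receivers. The sender can always serve the receivers in turn, and the subject began with Cover's observation [1] that she can often do better. Marton's inner bound [2] is the standard account of how much better, although it is now known to be suboptimal for some channels [3].

Dupuis, Hayden and Li [4] derived a quantum counterpart of Marton's bound from the fully quantum Slepian-Wolf (FQSW) theorem [5]. For any input state $\phi^{A_1A_2A'}$ to a channel $\mathcal N^{A'\to B_1B_2}$, their entanglement-assisted father protocol transmits qubits at the rates

$$
\begin{aligned}
2Q_k&\le I(A_k;B_k),\qquad k=1,2,\\
2(Q_1+Q_2)&\le I(A_1;B_1)+I(A_2;B_2)-I(A_1;A_2).
\end{aligned}\tag{1}
$$

Without entanglement it achieves $Q_k\le I(A_k\rangle B_k)$, with no separate constraint on the sum. Both regions are optimal after regularization, but the only channels for which the regularization was removed in [4] are classical and deterministic. Among the questions left open there are whether (1) is optimal as it stands, whether some principle accounts for the missing sum-rate constraint, and how far free entanglement makes the quantum theory resemble the classical one.

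The inner bound has since been extended to limited entanglement [6] and to universal codes for many receivers [7]. Single-letter converses exist for generalized dephasing and Hadamard channels, in tasks where at most one receiver is assisted [8], [9]. For a single receiver, strong converses are now known at the regularized capacities [10], [11]. However, we know of no converse that matches (1), even approximately, for a broadcast channel chosen at random.

In this paper we prove such a converse, for a whole class of networks. Each of $N$ nodes applies a Haar-random isometry to its incoming wires, and the final wires go to $K$ receivers or to the environment. We require the nodes to be *expanding* in the sense of Section II. For a single node it suffices that one of the output systems, or the environment, be at least as large as the input. Except on an event whose probability vanishes rapidly with the output dimensions of the nodes, we determine the capacity regions to within

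$$
N\,[\,14+4\log(50K(K+1))\,]
$$

bits per receiver. This is the kind of accuracy to which classical Gaussian networks are understood [12], [13]. There the answer is the cut-set bound. Here the cut-set bound can be wrong by nearly a factor of two, and the answer is instead obtained by dividing the nodes among the receivers.

For these channels, and up to a dimension-independent gap, this answers the three questions above. The convex hull of (1) is optimal. The whole unassisted region is a box, because the minimal cuts of different receivers can be chosen to enclose disjoint sets of nodes. The classical analogy fails: on a single random node, even a message wanted by both receivers may as well be sent twice, whatever entanglement the parties share.

Our proof draws on several earlier ideas. Expanding an average purity as a sum over cuts is the basic tool for random tensor networks [14], where the sets of nodes assigned to the receivers are called entanglement wedges. Akers, Faulkner, Lin and Rath [15] computed the entanglement of purification of many such network states. This is the closest static analogue of our problem, but it concerns one fixed state and involves no optimization over channel inputs. Norm bounds that survive tensor powers were used to control regularized minimum output entropies in [16]–[18], and the property introduced in Section III is of the same type. Our main new step is Lemma 2, which turns a separate purity bound for each receiver into a joint statement that a node can serve only one of them.

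Section II defines the networks and the codes, and Section III gives the form of decoupling that we need. Section IV outlines the argument. We prove a one-shot converse in Section V and the capacity theorem in Section VI. Section VII contains examples, and Section VIII discusses what remains open.

## II. Background and notation

All systems are finite-dimensional and logarithms are binary. As in [4], $|A|$ is the dimension of $A$, superscripts indicate marginals, $V\cdot\rho=V\rho V^\dagger$, and $\Phi$ is a maximally entangled state. The maximally mixed state is $\pi$. We write $\|X\|$, $\|X\|_1$, $\|X\|_2$ and $\|X\|_0$ for the operator norm, trace norm, Hilbert-Schmidt norm and rank.

A *test* is an operator $0\le\Lambda\le\mathbb I$. The spectral projector of $X$ for eigenvalues above $t$ is $\{X>t\}$, and $P^\perp=\mathbb I-P$. Tensor factors equal to the identity are omitted. The all-ones vector is $\mathbf 1$.

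### A. Broadcast networks

A *network* is a directed acyclic graph whose vertices are Alice, the receivers Bob $1,\dots,$ Bob $K$, the environment, and $N$ *nodes*. Every edge, or *wire*, carries a system of dimension at least two. *Input wires* run from Alice to a node. All other wires run from a node to another node, to a Bob, or to the environment.

Node $v$ applies an isometry from its incoming wires $I_v$ to its outgoing wires, whose total dimension is $D_v$. Together the nodes define a channel $\mathcal N^{A'\to B_1\cdots B_K}$, where $A'$ consists of the input wires and $B_k$ of the wires that end at Bob $k$.

A *split* of $v$ is a partition of its outgoing wires into $S$ and $S'$, where $S$ consists of all the wires from $v$ to one Bob, if there are any, and an arbitrary set of wires from $v$ to other nodes. The network is *expanding* if

$$
|I_v|\le\max\{|S|,|S'|\}\quad\text{for every split of every node }v.\tag{2}
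$$

A node satisfies (2) if $D_v\ge|I_v|^2$, or if one of its outgoing wires has dimension at least $|I_v|$.

For a set $W$ of nodes, let $A_W$ denote the input wires that end in $W$, and put $a(W)=\log|A_W|$. Let $c_k(W)$ be the sum of the log-dimensions of the non-input wires with exactly one endpoint in $W\cup\{\text{Bob }k\}$. Define two minimal cuts,

$$
\alpha_k=\min_W c_k(W),\qquad \beta_k=\min_W\,[\,c_k(W)+a(W)\,].
$$

An *assignment* is a family $\mathbf W=(W_1,\dots,W_K)$ of pairwise disjoint, possibly empty, sets of nodes. Let $\mathcal P\subset\mathbb R^{2K}$ be the convex hull, over all assignments, of the points $(x,y)$ given by

$$
x_k=\beta_k-c_k(W_k),\qquad y_k=a(W_k).\tag{3}
$$

Every point of $\mathcal P$ has $y_k\ge0$ and $x_k\le y_k$.

We regard $n$ uses of a network as a single network with $nN$ nodes. Its minimal cuts are $n\alpha_k$ and $n\beta_k$. Its points (3) are the sums of $n$ such points of the original network, and so lie in $n\mathcal P$.

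### B. Achievable rates and the capacity region

Fix an entanglement budget $E\in[0,\infty]^K$. In a code of block length $n$, the parties begin with an arbitrary state on $T_0T_1\cdots T_K$, independent of the data. Alice holds $T_0$, and Bob $k$ holds $T_k$, where $\log|T_k|\le nE_k$. Alice applies any channel from her data and $T_0$ to $A'^n$, and Bob $k$ decodes from $T_kB_k^n$. There is no feedback and no communication between the receivers.

We treat two kinds of data, distinguished by a parameter $\gamma$.

- *Classical data* ($\gamma=1$). Bob $k$ wants a uniformly distributed message $m_k$, of which a reference register $M_k$ holds a copy. The messages may depend on one another in any way, so common messages are included. The *success* $p$ is the probability that every Bob decodes correctly.
- *Quantum data* ($\gamma=2$). For each $k$, Alice holds a system maximally entangled with a reference $M_k$. The success $p$ is the overlap of the final state with $\bigotimes_k\Phi^{M_k\widehat M_k}$, where $\widehat M_k$ is the output of Bob $k$.

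In both cases the rates are $r_k=\frac1n\log|M_k|$. A vector is *achievable* if it is the limit of the rates of a sequence of codes with $n\to\infty$ and $p\to1$. The achievable vectors form the *capacity region*. We will compare it with the polyhedral region

$$
\mathcal R_\gamma(E)=\bigl\{r\in\mathbb R^K:\ \exists\,(x,y)\in\mathcal P\ \ \forall k,\ \ \gamma r_k\le x_k+y_k,\ \ r_k\le x_k+E_k\bigr\}.\tag{4}
$$

Two regions are *within $\Delta$* of each other if, for every point $r$ of either one, the other contains a point $r'$ with $r'_k\ge r_k-\Delta$ for all $k$.

## III. The FQSW inequality for a fixed isometry

The FQSW theorem rests on a second-moment calculation [5]. If $V^{A\to SS'}$ is a Haar-random isometry, $D=|S||S'|$, and $\sigma^{ZA}\ge0$ is fixed, then

$$
\mathbb E\,\|(V\cdot\sigma)^{ZS}\|_2^2
=\frac{|S|(|S'|^2-1)}{D^2-1}\|\sigma^Z\|_2^2+\frac{|S'|(|S|^2-1)}{D^2-1}\|\sigma^{ZA}\|_2^2.\tag{5}
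$$

The two coefficients are at most $1/|S|$ and $1/|S'|$.

An average of this kind is not enough for a converse, since the code is designed after $V$ is known. We call a fixed isometry *$\kappa$-decoupling*, where $\kappa\ge1$, if

$$
\|(V\cdot\sigma)^{ZS}\|_2^2\le\kappa\left(\frac{\|\sigma^Z\|_2^2}{|S|}+\frac{\|\sigma^{ZA}\|_2^2}{|S'|}\right)\tag{6}
$$

for **every** system $Z$ and **every** $\sigma^{ZA}\ge0$. Purifying $\sigma$ shows that this property is symmetric in $S$ and $S'$. A network is $\kappa$-decoupling if (6) holds for every split of every node.

**Theorem 1.** *Let $V^{A\to SS'}$ be a Haar-random isometry, and put $D=|S||S'|$ and $\chi=\max\{1,\,|A|/\max(|S|,|S'|)\}$. With probability at least $1-\exp(-D^{3/4}/4)$, the isometry $V$ is $2^{14}\chi^2$-decoupling.*

The proof is in the Appendix. Node $v$ has at most $D_v$ splits. Hence an expanding network of Haar-random isometries is $2^{14}$-decoupling, except with probability at most

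$$
\sum_v D_v\exp(-D_v^{3/4}/4).\tag{7}
$$

For achievability we use the following special case of the non-smooth decoupling theorem of [19]. If $\Psi^{AC}$ is a state and $J^{A\to MT}$ is the transpose of a Haar-random isometry, then

$$
\mathbb E\left\|\frac{|A|}{|M||T|}(J\cdot\Psi)^{MC}-\pi^M\otimes\Psi^C\right\|_1\le\sqrt{\frac{|M|}{|T|}\,\|\Psi^C\|_0\,\|\Psi^{AC}\|_2^2}\,.\tag{8}
$$

## IV. Overview of the argument

The coding scheme is simple. Alice chooses an assignment and runs a father protocol for Bob $k$ on the input wires $A_{W_k}$. On average over the random codes, all the other input wires look maximally mixed to him. His output then has entropy close to $\beta_k$, while his output and the reference of $A_{W_k}$ together have entropy at most $c_k(W_k)$. Up to a constant, his coherent information is therefore at least $x_k$ and his mutual information at least $x_k+y_k$.

The converse has to show that every code behaves like an assignment. One cannot simply apply a minimal-cut formula to the entropies of the code, because such formulas fail at leading order for general input states, even for simple mixtures [20]. Nor does it suffice to treat the receivers separately, since this would let each of them claim the same node.

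We work instead with the tests that express successful decoding, and pull them back through the network one node at a time. At a given node, (6) bounds the test of each receiver by a sum of two operators. One of them ignores the input of the node and the other acts on it. By monogamy, operators of the second kind belonging to different receivers are nearly orthogonal wherever they matter. We can therefore give the input of the node to at most one receiver and lose only a constant factor. The new tests again act on disjoint systems, so the step can be repeated until we reach Alice.

## V. One-shot version

For a $\kappa$-decoupling network with $N$ nodes and $K$ receivers, put

$$
\Delta=N\,[\,\log\kappa+4\log(50K(K+1))\,].\tag{9}
$$

**Theorem 2.** *Let $\mathcal N$ be the channel of a $\kappa$-decoupling network, let $\rho^{U_1\cdots U_KA'}\ge0$ have trace at most one, and let $\Lambda_k$ be a test on $U_kB_k$. For every probability vector $\lambda$,*

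$$
\Bigl(\operatorname{Tr}\bigl[\mathcal N(\rho)\,\Lambda_1\otimes\cdots\otimes\Lambda_K\bigr]\Bigr)^4\le2^\Delta\max_{\mathbf W}\prod_k\Bigl(2^{-c_k(W_k)}\,\|\rho^{U_kA_{W_k}}\|\,\operatorname{Tr}\Lambda_k\Bigr)^{\lambda_k}.\tag{10}
$$

The maximum is over assignments, so the sets $W_k$ are disjoint. No independence between the systems $U_k$ is assumed.

We need two lemmas. The first is a form of the operator weak monotonicity inequality of Lin, Kim and Hsieh [21].

**Lemma 1.** *If $X^{Z_1A}$ and $Y^{AZ_2}$ are Hermitian, then $\|XY\|^2\le\|\operatorname{Tr}_AX^2\|\,\|\operatorname{Tr}_AY^2\|$.*

*Proof.* Expand $X$, $Y$ and two unit vectors $\xi,\zeta$ in a basis of $A$. The blocks $X_{ab}$ and $Y_{bc}$ act on different systems, so

$$
\langle\xi|XY|\zeta\rangle=\sum_{a,b,c}\langle Y_{bc}^\dagger\xi_a|X_{ab}\zeta_c\rangle.
$$

Apply the Cauchy-Schwarz inequality to the triple sum, and use $\sum_{b,c}Y_{bc}Y_{bc}^\dagger=\operatorname{Tr}_AY^2$ and $\sum_{a,b}X_{ab}^\dagger X_{ab}=\operatorname{Tr}_AX^2$. ∎

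Now put $\theta_k=\lambda_k/4$. For $\rho\ge0$ and disjoint systems $Z_1,\dots,Z_K$, define

$$
F_\rho(Z_1,\dots,Z_K)=\sup\frac{\operatorname{Tr}[\rho\,\Lambda_1\otimes\cdots\otimes\Lambda_K]}{\prod_k(\operatorname{Tr}\Lambda_k)^{\theta_k}},
$$

where $\Lambda_k$ ranges over the nonzero tests on $Z_k$. If $\operatorname{Tr}\rho\le1$, the numerator $q$ satisfies $q\le q^{1/4}=\prod_kq^{\theta_k}$, and also $q\le\|\rho^{Z_k}\|\operatorname{Tr}\Lambda_k$ for each $k$. In that case

$$
F_\rho(Z_1,\dots,Z_K)\le\prod_k\|\rho^{Z_k}\|^{\theta_k}.\tag{11}
$$

**Lemma 2.** *Let $V$ be an isometry from $A$ to a system with disjoint subsystems $S_1,\dots,S_K$. Let $s_k,t_k>0$ satisfy $s_js_k\le t_jt_k$ for $j\ne k$. Suppose that*

$$
\|(V\cdot\sigma)^{ZS_k}\|_2^2\le\kappa\left(\frac{\|\sigma^Z\|_2^2}{s_k}+\frac{\|\sigma^{ZA}\|_2^2}{t_k}\right)\tag{12}
$$

*for all $k$, all $Z$ and all $\sigma^{ZA}\ge0$. Then every $\rho^{Z_1\cdots Z_KA}\ge0$ satisfies*

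$$
F_{V\cdot\rho}(Z_1S_1,\dots,Z_KS_K)\le50K(K+1)\,\kappa^{1/4}\,\Gamma,
$$

*where*

$$
\Gamma=\Bigl(\prod_ks_k^{-\theta_k}\Bigr)\max\Bigl\{F_\rho(Z_1,\dots,Z_K),\ \max_j\,(s_j/t_j)^{\theta_j}F_\rho(Z_1,\dots,Z_jA,\dots,Z_K)\Bigr\}.
$$

*Proof.* Fix nonzero tests $\Lambda_k$ on $Z_kS_k$. Put $\tau_k=\operatorname{Tr}\Lambda_k$ and $G=V^\dagger(\Lambda_1\otimes\cdots\otimes\Lambda_K)V$. Then $0\le G\le V^\dagger\Lambda_kV\le\mathbb I$ for each $k$. We must bound $\operatorname{Tr}[\rho G]$.

*Step 1: splitting each test.* Consider the compact convex set of pairs of positive operators $X^{Z_k}$ and $Y^{Z_kA}$ such that

$$
s_k\operatorname{Tr}X^2+t_k\operatorname{Tr}Y^2\le\kappa\tau_k.\tag{13}
$$

Since $\|\Lambda_k\|_2^2\le\tau_k$, hypothesis (12) gives, for every state $\sigma^{Z_kA}$,

$$
\operatorname{Tr}[\sigma V^\dagger\Lambda_kV]\le\sqrt{\kappa\tau_k\left(\frac{\|\sigma^{Z_k}\|_2^2}{s_k}+\frac{\|\sigma\|_2^2}{t_k}\right)}=\max_{(X,Y)}\operatorname{Tr}[\sigma(X+Y)].
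$$

The maximum is attained at a multiple of $(\sigma^{Z_k}/s_k,\ \sigma/t_k)$. By the minimax theorem, a single pair $(X_k,Y_k)$ satisfying (13) works for all $\sigma$. Thus

$$
G\le X_k+Y_k.\tag{14}
$$

*Step 2: giving $A$ to at most one receiver.* Let

$$
\Omega_k=X_k^2+\frac{t_k}{s_k}\operatorname{Tr}_AY_k^2,
$$

an operator on $Z_k$ with trace at most $\kappa\tau_k/s_k$. For $\eta>0$, let $P_k=\{\Omega_k>\eta^2\}$. Let $L_k$ be the projector on $Z_kA$ onto the sum of the ranges of $P_k\otimes\mathbb I^A$ and $\{Y_k>\eta\}$. Then $P_k'=L_k-P_k\otimes\mathbb I^A$ is a projector whose rank is at most that of $\{Y_k>\eta\}$. By (13), the traces on $Z_k$ and on $Z_kA$ respectively obey

$$
\operatorname{Tr}P_k\le\frac{\kappa\tau_k}{s_k\eta^2},\qquad\operatorname{Tr}P_k'\le\frac{\kappa\tau_k}{t_k\eta^2}.\tag{15}
$$

Define

$$
\Pi(\eta)=\prod_kP_k+\sum_jP_j'\prod_{k\ne j}P_k.\tag{16}
$$

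Since $P_j'\le P_j^\perp$, the $K+1$ terms are mutually orthogonal projectors. The range of $\Pi(\eta)$ is the sum of the ranges of the projectors $L_j\prod_{k\ne j}P_k$, so it grows as $\eta$ decreases. Decomposing the identity according to the commuting projectors $P_k$, we also find

$$
\Pi(\eta)^\perp\le\sum_kL_k^\perp+\sum_{j<k}P_j^\perp P_k^\perp.\tag{17}
$$

*Step 3: $G$ is small outside $\Pi(\eta)$.* The definition of $P_k$ gives $\|X_kP_k^\perp\|\le\eta$. As $L_k^\perp$ lies below both $P_k^\perp$ and $\{Y_k>\eta\}^\perp$, inequality (14) implies

$$
\|L_k^\perp GL_k^\perp\|\le2\eta.\tag{18}
$$

Next fix $j\ne k$ and put $G'=P_j^\perp P_k^\perp GP_j^\perp P_k^\perp$. For $i\in\{j,k\}$ let $\widetilde Y_i=P_i^\perp Y_iP_i^\perp$. By (14) and the definition of $P_i$,

$$
G'\le\eta\mathbb I+\widetilde Y_i,\qquad\operatorname{Tr}_A\widetilde Y_i^2\le P_i^\perp(\operatorname{Tr}_AY_i^2)P_i^\perp\le\frac{s_i}{t_i}\eta^2\,\mathbb I.
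$$

Lemma 1 and the assumption $s_js_k\le t_jt_k$ now give $\|\widetilde Y_j\widetilde Y_k\|\le\eta^2$. Hence the projectors $O_i=\{\widetilde Y_i>2\eta\}$ satisfy $\|O_jO_k\|\le1/4$.

Any two projectors obey $\|O_j+O_k\|\le1+\|O_jO_k\|$, so $O_j^\perp+O_k^\perp\ge\frac34\mathbb I$. On the other hand, $\|O_i^\perp G'O_i^\perp\|\le3\eta$. Using $\|G'^{1/2}PG'^{1/2}\|=\|PG'P\|$ for a projector $P$, we obtain

$$
\tfrac34G'\le G'^{1/2}(O_j^\perp+O_k^\perp)G'^{1/2}\le6\eta\,\mathbb I.
$$

Thus $\|G'\|\le8\eta$. Together with (17) and (18), this shows that

$$
\|G^{1/2}\Pi(\eta)^\perp\|^2\le2K\eta+8\binom K2\eta\le4K^2\eta.\tag{19}
$$

*Step 4: summing over scales.* For $i\ge0$ let $\eta_i=16^{-i}/(4K^2)$ and $\Pi_i=\Pi(\eta_i)$. By (19), $\|G^{1/2}\Pi_i^\perp\|\le4^{-i}$.

Let $|\psi\rangle$ purify $\rho$. Each term of (16) is a product of tests on one of the $K+1$ tuples of systems that appear in $\Gamma$. Hence (15) and $\sum_k\theta_k=1/4$ give

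$$
\|\Pi_i|\psi\rangle\|^2\le(K+1)\Bigl(\frac{\kappa}{\eta_i^2}\Bigr)^{1/4}\Gamma\prod_k\tau_k^{\theta_k}=4^iu,
\qquad u:=2K(K+1)\kappa^{1/4}\,\Gamma\prod_k\tau_k^{\theta_k}.
$$

The projectors $\Pi_i$ increase with $i$, and $G^{1/2}\Pi_i^\perp\to0$. Therefore

$$
G^{1/2}|\psi\rangle=G^{1/2}\Pi_0|\psi\rangle+\sum_{i\ge0}G^{1/2}\Pi_i^\perp\Pi_{i+1}|\psi\rangle.
$$

The norm of this vector is at most $\sqrt u\,(1+\sum_{i\ge0}4^{-i}2^{i+1})=5\sqrt u$. So $\operatorname{Tr}[\rho G]\le25u$, which is the claim. ∎

*Proof of Theorem 2.* Order the nodes $v_1,\dots,v_N$ so that all wires point forward, and let $\rho_i$ be the result of applying the first $i$ nodes to $\rho$. Given an assignment $\mathbf W$ of the nodes $v_{i+1},\dots,v_N$, let $Z_k^{(i)}$ consist of $U_k$ and those wires of $\rho_i$ that end in $W_k\cup\{\text{Bob }k\}$. These $K$ systems are disjoint. Moreover $Z_k^{(N)}=U_kB_k$ and $Z_k^{(0)}=U_kA_{W_k}$.

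We pass from $i$ to $i-1$ as follows. Write $Z_k^{(i)}=Z_kS_k$, where $S_k$ consists of the wires of $Z_k^{(i)}$ that leave $v_i$. Together with the other outgoing wires $S_k'$, it forms a split of $v_i$. Lemma 2 applies with $A=I_{v_i}$, $s_k=|S_k|$ and $t_k=|S_k'|$, because $S_j\subseteq S_k'$ for $j\ne k$. If the maximum defining $\Gamma$ is attained at an index $j$, add $v_i$ to $W_j$ for one such $j$. Otherwise leave $v_i$ unassigned. In either case,

$$
F_{\rho_i}(Z_1^{(i)},\dots,Z_K^{(i)})\le2^{\Delta/(4N)}\Bigl(\prod_kw_{k,i}^{-\theta_k}\Bigr)F_{\rho_{i-1}}(Z_1^{(i-1)},\dots,Z_K^{(i-1)}),
$$

where $w_{k,i}$ equals $|S_k'|$ if $v_i\in W_k$ and $|S_k|$ otherwise.

The number $w_{k,i}$ is the dimension of the wires that leave $v_i$ and have exactly one endpoint in $W_k\cup\{\text{Bob }k\}$. Every non-input wire leaves exactly one node, so $\prod_iw_{k,i}=2^{c_k(W_k)}$. Chaining the $N$ inequalities, applying (11) to $\rho_0=\rho$, and taking fourth powers gives (10). ∎

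We also need some facts about maximally entangled inputs. Give each input wire a reference, and write $\widehat A_W$ for the references of $A_W$. Let $|\Psi\rangle$ be the pure state of the references, the outputs and the environment when each input wire is maximally entangled with its reference.

**Lemma 3.** *For a $\kappa$-decoupling network, every $k$ and every set $W$ of nodes,*

$$
\|\Psi^{\widehat A_WB_k}\|_0\le2^{c_k(W)},\qquad\|\Psi^{B_k}\|_0\le2^{\beta_k},\qquad\|\Psi^{B_k}\|_2^2\le(2\kappa)^N2^{-\beta_k}.
$$

*Every output of the channel on $B_k$ is supported within the support of $\Psi^{B_k}$.*

*Proof.* Insert a basis on each wire counted by $c_k(W)$. This writes $|\Psi\rangle$ as a sum of $2^{c_k(W)}$ vectors, each of which is a product between $\widehat A_WB_k$ and the rest. Doing the same on the wires $A_W$ as well gives $\|\Psi^{B_k}\|_0\le2^{c_k(W)+a(W)}$, and we minimize over $W$.

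For the third bound, apply (6) to $v_N,\dots,v_1$ in turn, keeping both terms each time. With the same bookkeeping as above,

$$
\|\Psi^{B_k}\|_2^2\le\kappa^N\sum_W2^{-c_k(W)}\|\pi^{A_W}\|_2^2\le(2\kappa)^N2^{-\beta_k}.
$$

The last assertion holds because every input state is at most $|A'|\,\pi^{A'}$. ∎

## VI. i.i.d. version

**Theorem 3.** *Consider a $\kappa$-decoupling network, and define $\Delta$ by (9). Let $\gamma\in\{1,2\}$ and $E\in[0,\infty]^K$.*

*(a) If $r\in\mathcal R_\gamma(E)$, then the rates $\max\{0,r_k-\Delta\}$ are achievable, using only EPR pairs between Alice and the individual receivers.*

*(b) If a code of block length $n$ has rates $r$, and $r-(\Delta+\delta)\mathbf 1\notin\mathcal R_\gamma(E)$ for some $\delta>0$, then its success is at most $2^{-n\delta/4}$.*

*The capacity region is therefore within $\Delta$ of $\mathcal R_\gamma(E)$. For an expanding network of Haar-random isometries this holds with $\kappa=2^{14}$, simultaneously for all $\gamma$ and $E$, except with probability at most (7).*

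*Proof of (a).* Put $\Delta_0=N\log(2\kappa)\le\Delta$. Let $(x,y)\in\mathcal P$ witness $r\in\mathcal R_\gamma(E)$, and write $x_k'=x_k-\Delta_0$ and $r_k'=r_k-\Delta_0$. Then $\gamma r_k'\le x_k'+y_k$ and $r_k'\le x_k'+E_k$. We send nothing to the receivers with $r_k'\le0$. For the others, set

$$
q_k=\min\{r_k',\,(x_k'+y_k)/2\},\qquad e_k=\max\{0,\,q_k-x_k'\}.
$$

Since $x_k'\le y_k$, these numbers satisfy

$$
q_k+e_k\le y_k,\qquad q_k-e_k\le x_k'.\tag{20}
$$

We first show that qubits can be sent at the rates $q_k$ using EPR pairs at the rates $e_k$. By time-sharing, $n$ uses of the network admit an assignment with $n\beta_k-c_k(W_k)=nx_k+O(1)$ and $a(W_k)=ny_k+O(1)$. Fix a small $\varepsilon>0$, and take $\log|M_k|=\lfloor n(q_k-\varepsilon)\rfloor$ and $\log|T_k|=\lfloor ne_k\rfloor$. By (20), $|M_k||T_k|\le|A_{W_k}|$ for large $n$.

For each receiver being served, Alice maps his data and her halves of his EPR pairs into $A_{W_k}$ by an independent Haar-random isometry, whose transpose we call $J_k$. She puts maximally mixed states on the remaining input wires.

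Fix $J_k$ and average over the other isometries. All input wires outside $A_{W_k}$ become maximally mixed and independent of $M_kT_kA_{W_k}$. The state of $M_kT_kB_k^n$ is then a marginal of

$$
\sqrt{\frac{|A_{W_k}|}{|M_k||T_k|}}\;J_k^{\widehat A_{W_k}\to M_kT_k}\,|\Psi\rangle,
$$

where $|\Psi\rangle$ now refers to the $n$ uses. Let $C$ comprise all its systems other than $\widehat A_{W_k}B_k^n$. Since $\Psi$ is pure, Lemma 3 bounds both $\|\Psi^C\|_0$ and $\|\Psi^{\widehat A_{W_k}C}\|_2$. By (8) and (20), the expected trace distance between the state of $M_kC$ and $\pi\otimes\Psi^C$ is at most

$$
\left(\frac{|M_k|}{|T_k|}\,2^{c_k(W_k)-n\beta_k+n\Delta_0}\right)^{1/2}\le2^{-n\varepsilon/2+O(1)}.
$$

Uhlmann's theorem provides a decoder, depending only on $J_k$, whose expected overlap with $\Phi^{M_k\widehat M_k}$ tends to one. This overlap is linear in the channel input, so the averaging over the other isometries does not change its expectation. The $K$ projectors $\Phi^{M_k\widehat M_k}$ commute, and the union bound shows that the expected success tends to one. We fix a good choice of isometries and let $\varepsilon\to0$.

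If $\gamma=2$, then $q_k=r_k'$ and $e_k\le E_k$, so we are done.

If $\gamma=1$, then $0\le r_k'-q_k\le q_k$. Alice uses superdense coding on $r_k'-q_k$ of the qubits per channel use and sends one bit in each of the others. This gives the classical rate $r_k'$ at a total entanglement rate of $\max\{0,r_k'-x_k'\}\le E_k$. Dependent messages can be made independent by adding independent uniform offsets to them, and we then fix the best values of the offsets. ∎

*Proof of (b).* By assumption, for every $(x,y)\in\mathcal P$ at least one of the numbers $\gamma r_k-x_k-y_k$ and $r_k-x_k-E_k$ exceeds $\Delta+\delta$. The minimax theorem gives weights $\mu_k,\nu_k\ge0$ of total sum one such that

$$
\sum_k\bigl[\mu_k(\gamma r_k-x_k-y_k)+\nu_k(r_k-x_k-E_k)\bigr]\ge\Delta+\delta\quad\text{for all }(x,y)\in\mathcal P.\tag{21}
$$

If $E_k=\infty$, we take $\nu_k=0$ and omit that term. Put $\lambda_k=\mu_k+\nu_k$.

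Let $\rho$ be the state of $M_1T_1\cdots M_KT_KA'^n$ after encoding. For either kind of data, $\rho^{M_kT_k}=\pi^{M_k}\otimes\rho^{T_k}$. The success is $p=\operatorname{Tr}[\mathcal N^{\otimes n}(\rho)\bigotimes_k\Lambda_k]$, for tests $\Lambda_k$ on $M_kT_kB_k^n$ that satisfy

$$
\operatorname{Tr}_{M_k}\Lambda_k=|M_k|^{1-\gamma}\,\mathbb I.\tag{22}
$$

Indeed, for classical data $\Lambda_k=\sum_m|m\rangle\langle m|\otimes\Lambda_{k,m}$, where $\{\Lambda_{k,m}\}_m$ is the decoding measurement. For quantum data, $\Lambda_k$ is the image of $\Phi^{M_k\widehat M_k}$ under the adjoint of the decoder.

To handle an arbitrary shared state, we run the code $\ell$ times independently. The operator $(\rho^{T_k})^{\otimes\ell}$ has only polynomially many distinct eigenvalues as a function of $\ell$. Decompose a purification of $\rho^{\otimes\ell}$ along these eigenspaces for all $k$, and apply the triangle inequality. We find eigenprojectors $\Theta_k$ on $T_k^\ell$ such that $\sigma=(\bigotimes_k\Theta_k)\cdot\rho^{\otimes\ell}$ satisfies

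$$
\operatorname{Tr}\Bigl[\mathcal N^{\otimes n\ell}(\sigma)\bigotimes_k\Lambda_k^{\otimes\ell}\Bigr]\ge\frac{p^\ell}{\operatorname{poly}(\ell)}.\tag{23}
$$

Let $d_k=\operatorname{Tr}\Theta_k\le2^{n\ell E_k}$. Compress $\Lambda_k^{\otimes\ell}$ to the range of $\Theta_k$ and to the support of $(\Psi^{B_k})^{\otimes n\ell}$, and call the result $\widetilde\Lambda_k$. By Lemma 3 this does not change the left side of (23). Together with (22), the same lemma gives

$$
\operatorname{Tr}\widetilde\Lambda_k\le d_k\,2^{n\ell[\beta_k+(1-\gamma)r_k]}.
$$

Put $U_k=M_k^\ell T_k^\ell$. For every set $W$ of nodes in the $n\ell$ uses of the network,

$$
\|\sigma^{U_kA_W}\|\le\min\Bigl\{\frac{2^{a(W)-n\ell r_k}}{d_k},\ 2^{n\ell(\gamma-2)r_k}\Bigr\}.
$$

The first bound follows from $\sigma^{U_k}\le\pi\otimes\Theta_k/d_k$ and the general inequality $\sigma^{UA}\le|A|\,\sigma^U\otimes\mathbb I^A$. For quantum data the second bound only says that the norm is at most one. For classical data it holds because the marginal is block diagonal in $M_k^\ell$, with blocks of trace at most $2^{-n\ell r_k}$.

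Now apply Theorem 2 to the $n\ell$ uses, for which (9) equals $n\ell\Delta$. An assignment $\mathbf W$ corresponds to a point $n\ell\,(x,y)$ with $(x,y)\in\mathcal P$, and the two estimates above give

$$
2^{-c_k(W_k)}\|\sigma^{U_kA_{W_k}}\|\operatorname{Tr}\widetilde\Lambda_k\le2^{\,n\ell\min\{x_k+y_k-\gamma r_k,\ x_k+E_k-r_k\}}.
$$

By (21), the right side of (10) is at most $2^{-n\ell\delta}$. Hence $p^{4\ell}\le\operatorname{poly}(\ell)\,2^{-n\ell\delta}$. Taking $\ell$-th roots and letting $\ell\to\infty$ proves (b). ∎

To compare this with (1), take $K=2$, fix an assignment, and use the state $\Psi$ with $A_k=\widehat A_{W_k}$. Then $I(A_1;A_2)=0$, and Lemma 3 gives

$$
I(A_k\rangle B_k)\ge x_k-\Delta_0,\qquad I(A_k;B_k)\ge x_k+y_k-\Delta_0.
$$

For a $\kappa$-decoupling network, the convex hulls of the single-letter regions of [4] are thus within $2\Delta$ of the corresponding capacity regions. In the assisted case this remains true when the three parties may share an arbitrary tripartite state.

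### A. Unassisted transmission

For a fixed input state, the unassisted region of [4] is a rectangle. Different states may favour different receivers, so the union of these rectangles need not be one. For our networks, a single choice serves all the receivers.

**Theorem 4.** *For a $\kappa$-decoupling network, the unassisted capacity regions for quantum and for classical data are both within $\Delta$ of the box*

$$
0\le r_k\le\beta_k-\alpha_k,\qquad k=1,\dots,K.
$$

*Proof.* Since $y_k\ge\max\{0,x_k\}$, the constraints in (4) reduce to $r_k\le x_k$ when $E=0$. Every point of $\mathcal P$ has $x_k\le\beta_k-\alpha_k$. It remains to find one assignment that attains all $K$ bounds.

For each $k$, choose a minimizer $W_k$ of $c_k$ that is minimal under inclusion. The cut function $c$ of an undirected weighted graph satisfies $c(X\setminus Y)+c(Y\setminus X)\le c(X)+c(Y)$, as one checks edge by edge. For $j\ne k$, taking $X=W_j\cup\{\text{Bob }j\}$ and $Y=W_k\cup\{\text{Bob }k\}$ gives

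$$
c_j(W_j\setminus W_k)+c_k(W_k\setminus W_j)\le\alpha_j+\alpha_k.
$$

So $W_j\setminus W_k$ also minimizes $c_j$. By minimality, $W_j$ and $W_k$ are disjoint. ∎

With free entanglement, Bob $k$ would like to minimize $c_k(W)-a(W)$ instead. Removing a shared node from two such sets now costs both receivers its input wires, and the argument fails. The receivers compete for the input wires, and this competition produces the trade-off in (4).

### B. Generalization to gates redrawn at each use

The expansion condition served only to control a sender who knows the isometries. Suppose instead that, at every use, node $v$ applies a fixed isometry followed by a unitary drawn independently and uniformly from a finite unitary 2-design $\mathcal G_v$ on its output. The Clifford group is an example when the wires consist of qubits. The draws are revealed to all the receivers but not to Alice.

**Theorem 5.** *For such a network, with arbitrary dimensions, the conclusions of Theorems 3(a), 3(b) and 4 hold with $\kappa=1$ in (9).*

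*Proof.* If node $v$ applies $V_g$ on the draw $g$, model it by the isometry

$$
|\mathcal G_v|^{-1/2}\sum_gV_g\otimes|g\rangle^{\otimes(K+1)},
$$

which sends one label to each Bob and one to the environment. For a split $(S,S')$ belonging to Bob $k$, let $S_k$ consist of $S$ and his label. Equation (5) holds for a 2-design, so (12) holds with $\kappa=1$, $s_k=|\mathcal G_v||S|$ and $t_k=|\mathcal G_v||S'|$. The condition $s_js_k\le t_jt_k$ is unaffected.

Put $h=\sum_v\log|\mathcal G_v|$. The proofs of Theorem 2 and of the purity bound in Lemma 3 now go through with $c_k+h$ and $\beta_k+h$ in place of $c_k$ and $\beta_k$. The two rank bounds hold with the same replacements, since the states are block diagonal in the labels and each block obeys the original bound. The network enters the proof of Theorem 3 only through Theorem 2 and Lemma 3, and $h$ cancels in (3). ∎

This covers, in particular, random unitary circuits of any architecture whose output wires are distributed among the receivers.

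## VII. Single-letter examples

The simplest network has one node. It is the usual model of a random channel with an environment of given dimension.

**Theorem 6.** *Let a broadcast channel be given by a Haar-random isometry from $A'$ to $B_1\cdots B_K$ and an environment, of total dimension $D$. Suppose that $|A'|\le\max\{|B_k|,D/|B_k|\}$ for all $k$, and put*

$$
C_k=\min\Bigl\{2\log|A'|,\ \max\Bigl\{0,\ \log\frac{|A'||B_k|^2}{D}\Bigr\}\Bigr\}.
$$

*With probability at least $1-K\exp(-D^{3/4}/4)$, the capacity region for classical data with free entanglement is within $14+4\log(50K(K+1))$ of the time-sharing region*

$$
\Bigl\{(f_1C_1,\dots,f_KC_K):\ f_k\ge0,\ \sum_kf_k\le1\Bigr\}.
$$

*Proof.* The node has at most $K$ splits, to which we apply Theorem 1. If it is not assigned to Bob $k$, then $x_k+y_k=\beta_k-\log|B_k|\le0$. If it is, then

$$
x_k+y_k=\min\Bigl\{\log|B_k|,\ \log\frac{D|A'|}{|B_k|}\Bigr\}-\log\frac D{|B_k|}+\log|A'|,
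$$

whose positive part is $C_k$. Theorem 3(b) gives the outer bound. Theorem 3(a) and time-sharing give the inner bound. ∎

Condition (6) can also be verified explicitly. Let $d$ be an odd prime and $\omega=\exp(2\pi i/d)$, and consider

$$
V|z\rangle^{A'}=\frac1{\sqrt d}\sum_{w\in\mathbb Z_d}\omega^{z^2w}\,|w+z\rangle^{B_1}|w\rangle^{B_2},\qquad z\in\mathbb Z_d.
$$

Up to a phase, the channel to Bob 1 sends $|z\rangle\langle z'|$ to $1/d$ times the Weyl operator with label $(z-z',\,z^2-z'^2)$. When $z\ne z'$, this label is nonzero and determines the pair $(z,z')$. Orthogonality of the Weyl operators then gives (6) with $\kappa=1$. By the symmetry of (6), the same holds for Bob 2.

On a maximally entangled input with reference $\widehat A$, this channel has $I(\widehat A;B_1)=I(\widehat A;B_2)=\log d$ and $I(\widehat A;B_1B_2)=2\log d$. The cut-set bound therefore allows both receivers to get $\log d$ bits at once. For classical deterministic channels the cut-set bound is tight. Here, however, Theorem 3 shows that

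$$
r_1+r_2\le\log d+66
$$

with any shared entanglement. Likewise, the direct analogue of the classical formula for a common message, $\max_\rho\min_kI(\widehat A;B_k)$, is at least $\log d$. The true common rate is at most $\frac12\log d+33$.

Larger networks do gain from serving both receivers at once. Take two nodes $u$ and $v$ and no environment, and measure the wires in units of $L$ qubits. Alice feeds 3 units into each node. Node $u$ sends 3 units to Bob 1, one to Bob 2 and one to $v$. Node $v$ sends one unit to Bob 1 and 4 to Bob 2. This network is expanding. It has $\beta_1=4$ and $\beta_2=5$, and its cuts are as follows.

| $W$ | $\emptyset$ | $\{u\}$ | $\{v\}$ | $\{u,v\}$ |
|---|---|---|---|---|
| $a(W)$ | 0 | 3 | 3 | 6 |
| $c_1(W)$ | 4 | 3 | 8 | 5 |
| $c_2(W)$ | 5 | 8 | 3 | 4 |

For Haar-random nodes, the unassisted region is with high probability within 94 bits of the box $[0,L]\times[0,2L]$. The region for classical data with free entanglement is within 94 bits of the quadrilateral with corners $(0,0)$, $(5L,0)$, $(4L,5L)$ and $(0,7L)$.

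## VIII. Discussion

For random expanding networks, we have shown that the single-letter father protocol, combined with time-sharing and superdense coding, is optimal up to a constant per node. The resulting rates are governed by

$$
\gamma r_k\le\beta_k-c_k(W_k)+a(W_k),\qquad r_k\le\beta_k-c_k(W_k)+E_k,
$$

averaged over families of disjoint sets $W_k$. Beyond the gap, the success of every code decays exponentially.

Disjointness accounts for both of the phenomena raised in [4]. Without entanglement it costs nothing, since minimal cuts can be chosen disjoint anyway, and so no sum-rate constraint appears. With entanglement it is a real restriction, and it applies to common messages just as it does to private ones. The formula (1) looks classical, but on these channels its optimum is set by monogamy.

The results have two limitations. First, the constants are large, so the theorems are informative only when the wires carry many qubits. They do not decide whether (1) is exactly optimal for any particular channel.

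Second, for fixed isometries some condition on the dimensions is necessary. If a single node is a unitary onto $B_1B_2$, Alice can invert it and beat time-sharing by a large margin. Without expansion, Theorem 1 still applies, but it adds $2\log\chi$ per node to the gap, where $\chi$ is the largest value over all splits. We do not know whether a dimension-independent gap persists whenever the input of each node is much smaller than its total output. It would also be interesting to treat networks that mix random nodes with nodes that copy classical information, where the term $I(A_1;A_2)$ in (1) should play a part.

## Appendix: Proof of Theorem 1

Write $b=|S|$ and $b'=|S'|$. For any linear map $M^{A\to SS'}$, define

$$
\nu(M)=\sup_{\psi}\left(\frac{\|(M\cdot\psi)^{ZS}\|_2^2}{\|\psi^Z\|_2^2/b+\|\psi^{Z'}\|_2^2/b'}\right)^{1/4},
$$

where the supremum is over all $Z,Z'$ and all pure states $\psi^{ZAZ'}$. Since $\|\psi^{Z'}\|_2=\|\psi^{ZA}\|_2$, an isometry is $\kappa$-decoupling exactly when $\nu(V)^4\le\kappa$.

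The numerator is the fourth power of the Schatten 4-norm of $M|\psi\rangle$, viewed as a matrix between $ZS$ and $Z'S'$. Thus $\nu$ is a seminorm. It is unchanged when $S$ and $S'$ are exchanged, so we may assume $b\ge b'$. Put $m=\max\{|A|,b\}=\chi b$.

Let $M_1,\dots,M_{b'}$ be the $b\times|A|$ blocks of $M$. Let $\mathcal M(X)=\sum_iM_iXM_i^\dagger$ and $\mathcal D(X)=\operatorname{Tr}[X]\,\pi^S$. As an operator between Hilbert-Schmidt spaces, $\mathcal M$ is $\sum_iM_i\otimes\overline{M_i}$. Operator norms between Hilbert spaces are unchanged by tensoring with an identity, which takes care of the system $Z$. We obtain

$$
\nu(M)^2\le\sqrt{b'}\,\|\mathcal M\|\le\sqrt{b'}\,\|M\|_2^2,\qquad\nu(M)^2\le1+\sqrt{b'}\,\|\mathcal M-\mathcal D\|.\tag{24}
$$

*Gaussian matrices.* Let $M$ have independent centred complex Gaussian entries of variance $1/D$, so that $\mathbb E\mathcal M=\mathcal D$. We estimate $\|\mathcal M-\mathcal D\|$ by symmetrization and moments, following Haagerup and Thorbjørnsen [22] and Pisier [23].

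Let $M'$ be an independent copy of $M$. The pair $(M,M')$ has the same law as $(M+M',M-M')/\sqrt2$. Together with Jensen's inequality, this gives

$$
\mathbb E\|\mathcal M-\mathcal D\|\le\mathbb E\Bigl\|\sum_i\bigl(M_i\otimes\overline{M_i}-M_i'\otimes\overline{M_i'}\bigr)\Bigr\|\le2\,\mathbb E\Bigl\|\sum_iM_i\otimes\overline{M_i'}\Bigr\|\le\frac2D\,\mathbb E\|\Sigma\|.
$$

Here $\Sigma=\sum_{i=1}^{b'}g_i\otimes g_i'$, and the $g_i,g_i'$ are independent $m\times m$ matrices with standard complex Gaussian entries. The last step holds because passing to a submatrix does not increase the norm.

For index sequences $\mathbf i,\mathbf j$ of length $m$, Wick's formula gives

$$
w(\mathbf i,\mathbf j):=\mathbb E\operatorname{Tr}[g_{i_1}g_{j_1}^\dagger\cdots g_{i_m}g_{j_m}^\dagger]=\sum_{\tau:\ \mathbf j=\mathbf i\circ\tau}w_\tau.
$$

The sum is over permutations $\tau$ of $\{1,\dots,m\}$. The weights $w_\tau$ are nonnegative and independent of the indices, and their total is $w_*=\mathbb E\operatorname{Tr}[(g_1g_1^\dagger)^m]$. Hence

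$$
\mathbb E\operatorname{Tr}[(\Sigma\Sigma^\dagger)^m]=\sum_{\mathbf i,\mathbf j}w(\mathbf i,\mathbf j)^2\le w_*\sum_{\mathbf i,\mathbf j}w(\mathbf i,\mathbf j)=(b')^m\,w_*^2.
$$

A real $m\times m$ standard Gaussian matrix has expected norm at most $2\sqrt m$, and Gaussian concentration then gives $\Pr[\|g_1\|>2\sqrt{2m}+t]\le\exp(-t^2)$; see [24]. Consequently

$$
\bigl(\mathbb E\|g_1\|^{2m}\bigr)^{1/(2m)}\le2\sqrt{2m}+(m!)^{1/(2m)}\le\sqrt{15m}.
$$

So $w_*\le m(15m)^m$, and

$$
\mathbb E\|\Sigma\|\le15\,m^{1/m}\,m\sqrt{b'}\le22\,m\sqrt{b'}.
$$

By (24), $\mathbb E\,\nu(M)^2\le1+44\chi\le45\chi$.

*Haar isometries.* In the polar decomposition $M=V|M|$, the isometry $V$ is Haar distributed and independent of $|M|$, and $\mathbb E|M|=\mu\mathbb I$ for some $\mu>0$. We have $\mathbb E|M|^2=\mathbb I$ and $\mathbb E|M|^4=(1+|A|/D)\mathbb I\le2\mathbb I$. Hölder's inequality, applied to a uniformly chosen singular value, gives $1\le\mu^{2/3}2^{1/3}$, so that $\mu\ge1/\sqrt2$. Since $\nu$ is convex,

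$$
\mathbb E\,\nu(V)\le\mu^{-1}\,\mathbb E\,\nu(M)\le\sqrt{90\chi}.
$$

Finally, a function on the unitary group $\mathbb U(D)$ that is $L$-Lipschitz in the Hilbert-Schmidt norm exceeds its Haar mean by $t$ with probability at most $\exp(-Dt^2/(12L^2))$ [25]. Regard $V$ as the first $|A|$ columns of a Haar unitary. By (24) we may take $L^2=\sqrt{b'}\le D^{1/4}$. With $t=(2^{7/2}-\sqrt{90})\sqrt\chi\ge1.8$, we conclude that

$$
\Pr\bigl[\nu(V)^4>2^{14}\chi^2\bigr]\le\exp(-D^{3/4}/4).\qquad∎
$$
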